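# A sharp logarithmic rate for mixed and discontinuous finite volume element schemes in the optimal control of immiscible flow with sub-grid wells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar, Ruiz Baier and Sandilya gave first order error estimates for a mixed and discontinuous finite volume element approximation of optimal water injection, with the Dirac wells replaced by sources of fixed area. We show that no algebraic order holds uniformly in that area. Our example is a linear, unit mobility problem on a square, with a small bound on the injection rate and a large price of water. For quasi-uniform meshes on which each well lies in one control volume, we find the leading term of the semidiscrete control error. Its worst-case $L^2$-norm has exact order $|\log h|^{-5/2}$. For Dirac wells and almost every position of the injector, this order is attained along a subsequence of any given mesh sequence, and the controls do not converge in the maximum norm. A conservative modification restores an algebraic rate for the same problem.

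## 1 Introduction

**Scope.** A well is much narrower than the cells used to simulate a reservoir, and it is usually modelled by a Dirac mass. Existence results for displacement models with such data can be found in [9, 11]. For unit mobility ratio, Ewing and Wheeler [10] obtained reduced but algebraic convergence orders for a conforming Galerkin method (see also [8]).

Recent results for point data are of the same kind. The order $h|\log h|^{1/2}$ is obtained in [12] for finite volumes applied to the planar heat equation with a Dirac source. The order $h|\log h|$ is obtained in [15] for a bilinear control problem with pointwise tracking, and algebraic orders are derived in [13] for a discontinuous Galerkin approximation of Darcy control with measure-valued tracking.

**Optimal control with small wells.** Finite element approximations of the optimal injection rate in immiscible displacement were analysed by Chang, Cao, Yang, Sun and Liu [3]. Kumar, Ruiz Baier and Sandilya [14] combined a mixed finite volume element (FVE) method for the flow with a discontinuous one (DFVE) for the saturation, and derived bounds $C(h+\Delta t)$ for the state, costate and control. They first spread each well over a set of area $\sigma$, and the constant depends on $\sigma$. We ask what remains of these bounds when $\sigma\lesssim h^2$.

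We answer this for a linear instance of their model, under Assumptions 2.1 and 3.1 below. Put $L=\log(1/h)$. Theorem 4.5 states that every semidiscrete optimal control satisfies
$$\alpha_0(q_h-q)(t)=-\beta_h\,c(x_0,1)\,c^*(x_0,t)\,q(t)\,h^{q(t)/2\pi}+o(L^{-2-1/p})\quad\text{in }L^p(0,1),\quad 1<p<\infty .$$
Here $x_0$ is the injector, $c$ and $c^*$ are the exact state and costate, and $\alpha_0$ is the price of water. The number $\beta_h$ is computed from a discrete Green function. It is bounded, and it is bounded away from zero for injector positions covering at least half of each triangle. This gives matching upper and lower bounds of order $L^{-5/2}$ in $L^2$. We know of no earlier convergence rate, or lower bound, for this control problem with sub-grid wells.

Three facts combine to produce this rate.

1. The transport scheme has a mass defect proportional to the discrete saturation at the injector.
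2. That saturation behaves like $h^{q/2\pi}$, reflecting the power laws generated by a drift $x/|x|^2$ (see [4] for such drifts).
3. The optimal rate decreases linearly to zero at the final time. It therefore passes through the values $q\approx1/L$, for which $h^{q/2\pi}$ is not small.

The proof adapts Littlewood–Paley arguments, namely Chemin–Lerner norms and a paraproduct splitting [2], to the discrete diffusion operator. The role of $\beta_h$ resembles that of Peaceman's mesh-dependent well constant [16]. The lower bounds apply to any class of problems containing our example. The upper bounds are proved only for this example.

**Outline.** Section 2 describes the problem. Section 3 recalls the scheme and isolates its conservation defect. Section 4 proves the error expansion and the lower bounds. Section 5 treats time stepping and a conservative modification.

## 2 Set of governing equations

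Let $\Omega=(0,1)^2$. In the regularised model of [14] we take $T=1$, $w\equiv1$, $c_0\equiv1$, $\phi=\alpha=\mathcal D=b=1$ and $f(c)=-c$. With $Q_{\rm ad}=\{q\in L^\infty(0,1):0\le q\le\hat q\}$, the problem is
$$\min_{q\in Q_{\rm ad}}\ \mathcal J(q)=\frac12\int_0^1\!\!\int_\Omega c^2+\frac{\alpha_0}2\int_0^1q^2,\tag{2.1}$$
subject to no-flux boundary conditions and
$$u+\nabla p=0,\qquad\nabla\cdot u=(r_0-r_1)q,\qquad\partial_tc-\Delta c+u\cdot\nabla c=-r_0qc,\qquad c(0)=1 .$$

The wells $x_0,x_1$ range over fixed disjoint closed discs $\mathcal B_0,\mathcal B_1\subset\Omega$. Either $r_i=\delta_{x_i}$, which we call the case $\sigma=0$, or $r_i$ is the normalised indicator of the disc of small area $\sigma$ centred at $x_i$. Fix $\chi_0\in C_c^\infty(\Omega)$, equal to $1$ near $\mathcal B_0$ and to $0$ near $\mathcal B_1$, and put $\chi_1=1-\chi_0$.

Constants in $\lesssim$ and $O(\cdot)$ may depend on $\mathcal B_i$, $\chi_0$, the mesh regularity, the penalty parameter and fixed smoothness exponents. They never depend on $h,\sigma,x_i,\hat q,\alpha_0$ or the time exponent $p$. Constants $C_\alpha$ may also depend on $\alpha_0$ and $p$. The letter $\theta$ denotes a positive exponent that may decrease from line to line.

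**Assumption 2.1.** We have $0<\hat q\le q_*$ and $\alpha_0\ge\max(\alpha_*,2/\hat q)$. The small constant $q_*$ and the large constant $\alpha_*$ are fixed in the proofs, independently of $h,\sigma,x_0,x_1$.

The costate system is
$$u^*+\nabla p^*+c^*\nabla c=0,\quad\nabla\cdot u^*=0,\quad-\partial_tc^*-\Delta c^*-u\cdot\nabla c^*+r_1qc^*=c,\quad c^*(1)=0.$$
The control is the projection onto $[0,\hat q]$ of $\alpha_0^{-1}[(r_0c,c^*)+(r_0-r_1,p^*)]$.

Write $u=qU$, where $U$ is the velocity for unit rate. Let $A$ be the Neumann realisation of $-\Delta$, and set $Nv=U\cdot\nabla v$, $R_iv=r_iv$ and $X_iv=\chi_iv$. Since $(r_0-r_1,p^*)=(Nc,c^*)$, the optimality system reads
$$\begin{gathered}\partial_tc+Ac+qBc=0,\quad c(0)=1,\qquad-\partial_tc^*+Ac^*+qB^*c^*=c,\quad c^*(1)=0,\\ q=\operatorname{Proj}_{[0,\hat q]}\big(G(c,c^*)/\alpha_0\big).\end{gathered}\tag{2.2}$$
Here $B=N+R_0$, $B^*=R_1-N$ and $G(v,z)=\langle Bv,z\rangle$, where $\langle\cdot,\cdot\rangle$ is the $L^2$ pairing. Integration by parts gives
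$$B=R_1-N^T,\qquad B^*=R_0+N^T,\qquad G(v,z)=\mathcal G\big((v,X_1v),(z,X_0z)\big),\tag{2.3}$$
where
$$\mathcal G\big((v,v_1),(z,z_0)\big):=\langle Nv_1,z\rangle-\langle v,Nz_0\rangle-\langle[N,X_1]v,z\rangle .$$
For $\sigma=0$, the conservative forms (2.3) are the definitions. In all cases, integration by parts also gives
$$X_1Bv=NX_1v-[N,X_1]v\tag{2.4}$$
for $v$ in the class $\|v\|_{(1)}<\infty$ defined next, for which $X_1v\in W^{1,3}$.

The following norms make sense for any nonnegative self-adjoint operator $A$ on a Hilbert space $H$. Let $P_0$ and $P_j$, $j\ge1$, be its spectral projections onto $[0,1]$ and $(4^{j-1},4^j]$. A *block of frequency* $2^j$ is a unit vector in the range of $P_j$. Put
$$|v|_r=\sup_j2^{jr}\|P_jv\|,\qquad|v|_{p,r}=\sup_j2^{jr}\|P_jv\|_{L^p(0,1;H)},\qquad\|v\|_{(i)}=|v|_{7/8}+|X_iv|_{3/2},$$
and let $\mathbb B^r$ be the space with norm $|\cdot|_r$. States are sought with $\|c(t)\|_{(1)}$ bounded, and costates with $\|c^*(t)\|_{(0)}$ bounded.

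For $r<r'$ we have
$$|\langle F,z\rangle|\lesssim|F|_{-r}|z|_{r'},\qquad |v|_{p,r}\le\big\||v|_r\big\|_{L^p}\lesssim|v|_{p,r'}.$$
Young's inequality, applied for each $j$, gives
$$\Big|\int_0^te^{-\tau A}F(t-\tau)\,d\tau\Big|_{p',\,r+2-2/p+2/p'}\lesssim|F|_{p,r},\qquad1\le p\le p'\le\infty.\tag{2.5}$$

## 3 Finite dimensional formulation

**Spatial discretisation.** Let $\mathcal T_h$ belong to a conforming, shape regular, quasi-uniform family of triangulations, with $h$ small. Joining the barycentre $b_K$ of a triangle $K$ to its vertices produces three control volumes.

Let $M_h$ be the space of discontinuous piecewise linear functions. On a control volume in $K$, the function $\eta_hz$ equals the value of $z|_K$ at the midpoint of the adjacent edge of $K$. The velocity transfer operator $\gamma_h$ acts in the same way on each component, as in [5]. Gradients are taken elementwise. Edge sums run over interior edges, as the no-flux condition requires.

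**Assumption 3.1.** The support of $r_i$ lies in one closed control volume $K_i^*\subset K_i$, for $i=0,1$.

This is no restriction for Dirac wells. We write $b_i$ for the barycentre of $K_i$ and $m_i$ for the edge midpoint associated with $K_i^*$. Values at $x_i,b_i,m_i$ are taken from $K_i$.

The edge midpoint rule shows that
$$\langle v,z\rangle:=(v,\eta_hz)=\tfrac23(v,z)+\tfrac13\sum_K|K|\,v(b_K)z(b_K).$$
This is an inner product on $H=M_h$, equivalent to that of $L^2$. For $\mathcal D=1$, the divergence theorem on each control volume turns the DFVE diffusion form into the interior penalty form
$$a_h(v,z)=(\nabla v,\nabla z)-\sum_e\int_e\Big(\{\nabla v\}\cdot[\![z]\!]+\{\nabla z\}\cdot[\![v]\!]-\frac\xi{h_e}[\![v]\!]\cdot[\![z]\!]\Big).$$
We fix $\xi$ so large that $a_h(v,v)\simeq\|\nabla v\|^2+|v|_J^2$, where $|v|_J^2=\sum_eh_e^{-1}\|[\![v]\!]\|_e^2$.

Divergence-free lowest order Raviart–Thomas fields are piecewise constant, and $\gamma_h$ preserves element means. Hence the mixed FVE velocity is $q_hU_h$, where $U_h$ is the usual Raviart–Thomas approximation of $U$. For the same reason $(u_h^*,\gamma_hU_h)=0$. Testing the discrete costate Darcy equation with $U_h$ therefore gives
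$$(r_0-r_1,p_h^*)=(c_h^*\nabla c_h,\gamma_hU_h)=\langle U_h\cdot\nabla c_h,c_h^*\rangle.$$
Thus the semidiscrete scheme [14, (3.9)–(3.15)] is exactly (2.2) on $M_h$, with
$$\langle Av,z\rangle=a_h(v,z),\quad Nv=U_h\cdot\nabla v,\quad R_iv=v(x_i)\ell_i,\quad G(v,z)=\langle Nv,z\rangle+(r_0v,z).\tag{3.1}$$
Here $\langle\ell_i,z\rangle=z(m_i)$, and again $B=N+R_0$, $B^*=R_1-N$. Schauder's theorem, applied to the control in $C[0,1]$, shows that a solution $(c_h,c_h^*,q_h)$ exists.

On $K$ we define $X_i=\chi_i(b_K)I+S+S^T$, where $Sv=v(b_K)\nabla\chi_i(b_K)\cdot(x-b_K)$. These operators are self-adjoint and sum to $I$. They equal $0$ or $I$ near the wells, so (2.4) remains true.

We use the same letters in both settings and call the continuous one $h=0$. Put
$$\rho(x)=h+\min_i|x-x_i|,\qquad\hat\tau=\tau+h^2 .$$
For $h>0$ all frequencies are $O(1/h)$. In both settings, therefore,
$$|e^{-\tau A}v|_{r+a}\lesssim\hat\tau^{-a/2}|v|_r\qquad(a\ge0,\ 0<\tau\le2).$$

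**Lemma 3.1.** *We have $|U|\lesssim1/\rho$ for $h=0$. For $h>0$ we have $|U_h|\lesssim1/\rho$ and $\|U_h-U\|_{L^{3/2}}\lesssim h^{1/3}$.*

*Proof.* By reflection, the Neumann function is $-\frac1{2\pi}\log|x-y|$ plus a function that is smooth for $x\in\bar\Omega$ and $y$ near $\mathcal B_0\cup\mathcal B_1$. This gives the bound on $U$.

Let $V$ be the exact velocity for the source $\nabla\cdot U_h$, and let $\Pi V$ be its Raviart–Thomas interpolant. The same representation gives
$$|V|\lesssim\rho^{-1},\qquad|V-\Pi V|\lesssim h\rho^{-2}\le h^{1/2}\rho^{-3/2},\qquad\|V-U\|_{L^{3/2}}\lesssim h^{1/3}.$$
Write $V-\Pi V=\operatorname{curl}\psi$ and $U_h-\Pi V=\operatorname{curl}\psi_h$, with zero boundary values. Then $\psi_h$ is the continuous piecewise linear Ritz projection of $\psi$.

On quasi-uniform meshes of a convex polygon, $|\nabla\psi_h|$ is bounded pointwise by a constant times the Hardy–Littlewood maximal function of $\nabla\psi$ [7, Theorem 3.1]. The maximal function of $\rho^{-3/2}$ is $O(\rho^{-3/2})$. Hence $|U_h-V|\lesssim h^{1/2}\rho^{-3/2}$, and both claims follow. $\square$

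**Lemma 3.2.** *Let $v$ be a block of frequency $\lambda$, and let $0\le a<1$. Then*
$$\|v\|_{L^\infty}\lesssim\lambda,\qquad|v(x)-v(y)|\lesssim\lambda^{5/4}(|x-y|+h)^{1/4},\qquad\|\rho^{-a}v\|+\lambda^{-1}\|\rho^{-a}\nabla v\|\lesssim\lambda^a.$$
*If $h>0$, then also $|v|_J\lesssim h\lambda^2$ and $h\|\nabla v\|_{L^\infty}\lesssim h^{1/2}\lambda^{3/2}$. The nonzero eigenvalues of $A$ are bounded below uniformly in $h$.*

*Proof.* For $h=0$ put $\tilde v=v$. For $h>0$ let $\tilde v$ solve the Neumann problem $-\Delta\tilde v=\eta_hAv$, with the same mean as $v$. Then $v$ is the interior penalty approximation of $\tilde v$. The standard $L^2$ and energy estimates on a convex polygon [1] give
$$h^{-2}\|v-\tilde v\|+h^{-1}\big(\|\nabla(v-\tilde v)\|+|v|_J\big)+|\tilde v|_{H^2}\lesssim\|Av\|.\tag{3.2}$$
Applied to functions of mean zero, this proves the spectral gap.

For a block we have $\|\tilde v\|\lesssim1$ and $\|\tilde v\|_{H^2}\lesssim\lambda^2$. Comparison with the nodal interpolant $I_h\tilde v$ and inverse inequalities give
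$$\|v-\tilde v\|_{L^\infty}\lesssim h\lambda^2,\qquad\|\nabla(v-\tilde v)\|_{L^n}\lesssim h^{2/n}\lambda^2\quad(2\le n<\infty).\tag{3.3}$$
The Gagliardo–Nirenberg inequalities now yield $\|v\|_{L^\infty}\lesssim\lambda$ and $\|v\|_{L^n}+\lambda^{-1}\|\nabla v\|_{L^n}\lesssim\lambda^{1-2/n}$.

Morrey's inequality with $n=8/3$ gives the Hölder bound. An inverse inequality with $n=4$ bounds $\|\nabla v\|_{L^\infty}$. For the weighted bounds, split $\Omega$ at $\rho=1/\lambda$ and use Hölder's inequality with $n>2/(1-a)$ on the inner part. $\square$

We also record the consistency relation. With $\|z\|_{1,h}=\|z\|+\|\nabla z\|+|z|_J$, every $\varphi\in H^2$ with zero normal derivative satisfies
$$a_h(I_h\varphi,z)=-(\Delta\varphi,z)+O(h|\varphi|_{H^2}\|z\|_{1,h}),\qquad\text{and hence}\quad\|AI_h\varphi\|\lesssim|\varphi|_{H^2}.\tag{3.4}$$

**Lemma 3.3.** *Let $h\ge0$, $0<a<1$ and $|r|<2$. The maps*
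$$\begin{gathered}N:\mathbb B^{1+a}\to\mathbb B^{a-1},\qquad N^T:\mathbb B^{1-a}\to\mathbb B^{-1-a},\qquad R_i:\mathbb B^{1+a}\to\mathbb B^{-1},\\ [A,X_i],\,[N,X_i]:\mathbb B^a\to\mathbb B^{a-1},\qquad X_i:\mathbb B^r\to\mathbb B^r\end{gathered}$$
*are uniformly bounded, also in the norms $|\cdot|_{p,\cdot}$. Moreover, $[N,X_i]$ is bounded on $H$, and*
$$|X_i(I-e^{-\tau A})v|_{5/4}\lesssim\tau^{1/8}\|v\|_{(i)}\qquad(0\le\tau\le2).\tag{3.5}$$

*Proof.* Let $v,z$ be blocks of frequencies $\lambda,\mu$. Lemmas 3.1 and 3.2 give
$$|\langle R_iv,z\rangle|\lesssim\lambda\mu,\qquad|\langle Nv,z\rangle|\lesssim\|\rho^{-a'}\nabla v\|\,\|\rho^{a'-1}z\|\lesssim\lambda^{1+a'}\mu^{1-a'}\quad(0<a'<1).$$
Sum over $\lambda$, taking $a'>a$ when $\lambda\le\mu$ and $a'<a$ otherwise. This treats $N$, and the argument for $N^T$ and $R_i$ is the same.

Now let $v,z\in M_h$ be arbitrary, and drop the index $i$. On each triangle, $S^Tv$ is a constant of size $O(h^2|\nabla v|)$. Thus $Xv-\chi v$ and $h\nabla(Xv-\chi v)$ are $O(h^2\|v\|_{W^{1,\infty}(K)})$. Replace $X$ by $\chi$ in $a_h(Xv,z)-a_h(v,Xz)$ and integrate by parts. This gives
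$$\langle[A,X]v,z\rangle=-(2\nabla\chi\cdot\nabla v+v\Delta\chi,z)+2\sum_e\int_e\nabla\chi\cdot[\![v]\!]\{z\}+O(h\|v\|_{1,h}\|z\|_{1,h}).\tag{3.6}$$
Hence $\|[A,X]v\|\lesssim\|v\|_{1,h}$, which is also clear for $h=0$.

By antisymmetry, the block entries of $[A,X]$ are $O(\min(\lambda,\mu))$. Also $X$ is bounded on the domain of $A$, so its block entries are $O(\min(\lambda/\mu,\mu/\lambda)^2)$. Where $\chi$ is not constant, the velocity is bounded, $N=O(1/h)$ and $X-\chi(b_K)=O(h)$. So $[N,X]$ is bounded on $H$; for $h=0$ it is multiplication by $U\cdot\nabla\chi$. Summing block entries proves the remaining mapping properties, with or without the time norm.

For (3.5), we have $|(I-e^{-\tau A})Xv|_{5/4}\lesssim\tau^{1/8}|Xv|_{3/2}$, while
$$|[X,e^{-\tau A}]v|_{5/4}\le\int_0^\tau\big|e^{-(\tau-y)A}[A,X]e^{-yA}v\big|_{5/4}\,dy\lesssim\tau^{5/16}|v|_{7/8}.\qquad\square$$

**The conservation defect.** For $h>0$ the operator
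$$E=N+N^T+R_0-R_1$$
does not vanish, and $B=R_1-N^T+E$. Fix $\nu=1/160$ and define
$$\mathsf d(v)=\sum_e\int_e\chi_0\,U_h\cdot[\![v]\!]+v(x_0)-v(b_0),\qquad D(v)=\sum_e\int_e\frac{(\rho/h)^\nu}\rho\,|[\![v]\!]|+h\sum_i|\nabla v(b_i)|,$$
$$\operatorname{osc}v=|v|_J+h\sum_i|\nabla v(b_i)|,\qquad\Theta(v,z)=\sum_e\int_e\frac{|[\![v]\!]|\,\{|z|\}}\rho+h\sum_i|\nabla v(b_i)|\,\|z\|_{L^\infty(K_i)}.$$
For $h=0$ we put $E=0$ and $D=0$.

We have $|\mathsf d(v)|\lesssim D(v)\lesssim h^{-\nu}\operatorname{osc}v$ and $\Theta(v,z)\lesssim\|z/\rho\|\operatorname{osc}v$. Let $0\le a<1/2$ and $0<b<1$. Summing the bounds of Lemma 3.2 over the frequencies, all of which are $O(1/h)$, gives $\|z/\rho\|\lesssim h^{-b}|z|_{1-b}$ and
$$\operatorname{osc}v\lesssim h^a|v|_{1+a},\qquad\Theta(v,z)\lesssim\min\big(h^{a-b}|v|_{1+a}|z|_{1-b},\ D(v)\|z\|_{L^\infty}\big).\tag{3.7}$$

**Lemma 3.4.** *For $v,z\in M_h$ we have $|\langle Ev,z\rangle|\lesssim\Theta(v,z)+\Theta(z,v)$. Furthermore,*
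$$|Ev|_{-9/8}\lesssim D(v)+|v|_{7/8},\qquad|Ev|_{-5/4}\lesssim D(v)+h^{1/8}|v|_{7/8},\tag{3.8}$$
$$G(v,z)=\mathcal G\big((v,X_1v),(z,X_0z)\big)+z(x_0)\,\mathsf d(v)+O\big(h^\nu(D(v)+|v|_{7/8})\|z\|_{(0)}\big).\tag{3.9}$$

*Proof.* On triangles other than $K_0,K_1$ the velocity is constant, so $\eta_h$ can be omitted from $\langle Nv,z\rangle$ there. On $K_i$, omitting it costs $O(h^2|\nabla v||\nabla z|)$. Integrating $U_h\cdot\nabla(vz)$ by parts therefore yields
$$\begin{aligned}\langle Ev,z\rangle={}&\sum_e\int_eU_h\cdot\big([\![v]\!]\{z\}+\{v\}[\![z]\!]\big)+\sum_i(-1)^i\big(v(x_i)z(m_i)-v(b_i)z(b_i)\big)\\&+O\Big(h^2\sum_i|\nabla v(b_i)||\nabla z(b_i)|\Big).\end{aligned}\tag{3.10}$$
Write each bracket in the second sum as $(v(x_i)-v(b_i))z(m_i)+v(b_i)(z(m_i)-z(b_i))$. The first claim follows, and then (3.7) gives (3.8).

Put $z_0=X_0z$. By (2.4), $\langle Bv,z\rangle=\mathcal G((v,X_1v),(z,z_0))+\langle Ev,z_0\rangle$. Also $|G(v,z)-\langle Bv,z\rangle|\lesssim\Theta(z_0,v)$.

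The function $z_0-z(x_0)\chi_0$ vanishes at both wells, so it is $O(\rho^\nu|z_0|_{3/2})$ by Lemma 3.2. Hence (3.10) gives
$$\langle Ev,z_0\rangle=z(x_0)\mathsf d(v)+O\big(h^\nu D(v)|z_0|_{3/2}+\Theta(z_0,v)\big).$$
Finally, $\Theta(z_0,v)\lesssim h^{1/8}|z_0|_{5/4}|v|_{7/8}$ by (3.7). $\square$

To follow the defect under diffusion, we introduce
$$|F|_\sharp=h^{1/4}|F|_{-3/4}+h^{1/2}\|\rho^{1/2}F\|,\qquad\Psi(\tau)=h^{-2}(\hat\tau/h^2)^{-33/32},$$
$$\Gamma_\tau=e^{-\tau A}\ell_0,\qquad k(\tau)=\Gamma_\tau(m_0)=\|\Gamma_{\tau/2}\|^2.$$
Note that $\int_0^\infty\Psi\lesssim1$ and $\int_0^1\tau\Psi\lesssim h^{1/16}$. Lemmas 3.1–3.3 give
$$|\ell_i|_{-1}+|\ell_i|_\sharp\lesssim1,\qquad|Nv|_\sharp\lesssim h^{1/4}|v|_{5/4}.\tag{3.11}$$

**Lemma 3.5.** *There is $k_0>0$ such that, for $h>0$ and $0\le\tau\le2$,*
$$D(e^{-\tau A}F)\lesssim\Psi(\tau)|F|_\sharp,\qquad\frac{k_0}{\hat\tau}\le k(\tau)\lesssim\frac1{\hat\tau},\qquad\int_0^1k=\frac L{2\pi}+O(L^{1/2}).$$

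*Proof.* Put $y=\hat\tau/h^2$ and $v=e^{-\tau A}F$. The gradient terms of $D(v)$ and the edges meeting $\{\rho\le y^5h\}$ contribute at most a constant times
$$y^{5\nu}\operatorname{osc}v\lesssim y^{1/32}h^{3/8}\hat\tau^{-17/16}|F|_{-3/4}\le\Psi(\tau)|F|_\sharp.$$
Let $\varrho$ be multiplication by $\rho(b_K)^{1/2}$ on each $K$. Since $A$ couples only adjacent triangles, $\|[\varrho,A]\|\lesssim h^{-3/2}$. Hence $\|[\varrho,e^{-\tau A}]\|\lesssim\tau h^{-3/2}$, and so $\|\rho^{1/2}v\|\lesssim y\|\rho^{1/2}F\|$. The remaining edges thus contribute at most a constant times
$$h^{-1-\nu}(y^5h)^{\nu-1/2}\|\rho^{1/2}v\|\lesssim h^{-2}y^{-47/32}|F|_\sharp.$$
This proves the first estimate.

The upper bound on $k$ follows from $|\ell_0|_{-1}\lesssim1$. For the lower bound, let $v$ interpolate a smooth bump of radius $R=C_1\hat\tau^{1/2}$ that equals $1$ on $K_0$. Then $\|v\|\lesssim R$, and $\|Av\|\lesssim1/R$ by (3.4). Therefore
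$$\|v-e^{-\tau A/2}v\|_{L^\infty}\lesssim\sum_j2^j\min(\tau,4^{-j})\|Av\|\lesssim1/C_1.$$
For large $C_1$ we obtain $\frac12\le\langle v,\Gamma_{\tau/2}\rangle\lesssim Rk(\tau)^{1/2}$. If the bump does not fit in $\Omega$, then $\hat\tau\gtrsim1$ and it suffices to note that $k\ge1$.

By the spectral gap, $\int_0^1k=\|A^{-1/2}(\ell_0-1)\|^2+O(1)$. Let $\bar\ell=|K_0|^{-1}1_{K_0}$. Since $\langle\ell_0-\bar\ell,z\rangle=z(m_0)-z(b_0)$, we have $\|A^{-1/2}(\ell_0-\bar\ell)\|\lesssim1$. By (3.2), $\|A^{-1/2}(\bar\ell-1)\|^2$ differs by $O(h^2\|\bar\ell\|^2)=O(1)$ from the mean of the Neumann function over $K_0\times K_0$. That mean is $L/2\pi+O(1)$. $\square$

**Definition 3.1.** The *well coefficient* is $\beta_h=\mathsf d(Z_h)$, where $Z_h\in M_h$ solves
$$a_h(Z_h,z)=z(m_0)-\int_\Omega z\qquad\forall z\in M_h.$$

Since $\mathsf d$ vanishes on constants, $\beta_h=\int_0^\infty\mathsf d(\Gamma_\tau)\,d\tau$. The range $\tau\ge1$ contributes $O(h^{1/8})$, by (3.7) and the spectral gap. Lemma 3.5 therefore gives $|\beta_h|\lesssim1$ and
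$$\int_0^t\mathsf d(\Gamma_\tau)\,d\tau=\beta_h+O\big((h^2/t)^{1/32}\big),\qquad0<t\le1.\tag{3.12}$$

**Lemma 3.6.** *There is $\beta_*>0$, independent of $h$ and $x_1$, such that $|\beta_h|\ge\beta_*$ for positions $x_0$ covering at least half of every triangle that meets $\mathcal B_0$.*

*Proof.* Fix the triangle $K_0$, which also fixes $U_h$. Let $m^n,\ell^n,Z^n$, $n=1,2,3$, correspond to its three control volumes. For $n\ne l$,
$$(Z^n-Z^l)(m^n)-(Z^n-Z^l)(m^l)=\langle A^{-1}(\ell^n-\ell^l),\ell^n-\ell^l\rangle\ge\|A\|^{-1}\|\ell^n-\ell^l\|^2\gtrsim1.$$
Hence $h|\nabla Z^n(b_0)|\gtrsim1$ for at least two indices $n$.

On the $n$th control volume, $\beta_h$ is an affine function of $x_0$ with gradient $\nabla Z^n(b_0)$. On each of the two volumes just found, the set $\{|\beta_h|<\beta_*\}$ therefore lies in a strip of width $O(\beta_*h)$. These volumes make up two thirds of $K_0$, so a small $\beta_*$ suffices. $\square$

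**Comparison with the continuous operators.** Let $Q$ be the sum of the continuous projections $P_j$ with $2^j\le h^{-1/4}$, and let $\Lambda=I_hQ$. Then $\Lambda1=1$, and interpolation estimates give
$$\|\Lambda v-v\|\lesssim h^\theta|v|_{7/8},\qquad\|\Lambda v-v\|_{L^\infty}\lesssim h^\theta|v|_{3/2}.\tag{3.13}$$

**Lemma 3.7.** *Let $|r|,|r'|<2$ and $\varepsilon>0$. The map $\Lambda$ is uniformly bounded from the continuous to the discrete $\mathbb B^r$. Let $T$ be one of $A,N,N^T,R_i,[A,X_i],[N,X_i]$, with discrete version $T_h$, and suppose that both are uniformly bounded from $\mathbb B^r$ to $\mathbb B^{r'}$. Then*
$$|T_h\Lambda v-\Lambda Tv|_{r'-\varepsilon}\lesssim h^\theta|v|_{r+\varepsilon},\qquad|\langle\Lambda F,\Lambda v\rangle-\langle F,v\rangle|\lesssim h^\theta|F|_{-r}|v|_{r+\varepsilon}.$$

*Proof.* Let $v$ be a continuous block of frequency $\lambda\le h^{-1/4}$. Let $z$ be a discrete block of frequency $\mu$, with $\tilde z$ as in (3.2). By (3.4), $|\langle I_hv,z\rangle|\lesssim\lambda^2/\mu^2$. On the other hand,
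$$\langle I_hv,z\rangle=(v,\tilde z)+O(h^2\lambda^2+h\mu^2)=O(\mu^2/\lambda^2).$$
These two bounds prove that $\Lambda$ is bounded.

We have $\|QF\|\lesssim h^{-3/8}|F|_{-3/2}$ and $|\langle F-QF,\tilde z\rangle|\lesssim h^{1/8}\mu^2|F|_{-3/2}$. The same comparison thus gives
$$\langle\Lambda F,z\rangle=\langle F,\tilde z\rangle+O(h^{1/8}\mu^2|F|_{-3/2}).$$
Next,
$$\langle T_hI_hv,z\rangle=\langle Tv,\tilde z\rangle+O(h^{1/4}\lambda^2\mu^2).$$
For $A$ and $[A,X_i]$ this follows from (3.4) and (3.6). For $R_i$ it follows from (3.3) and Hölder continuity. For the convective terms, use Hölder's inequality with the velocity in $L^{3/2}$, the gradient in $L^3$ and the remaining factor in $L^\infty$, together with Lemma 3.1 and (3.3).

Consequently the block entries of $T_h\Lambda-\Lambda T$ are $O(h^{1/8}\lambda^2\mu^2)$. Those with $\lambda,\mu\le h^{-1/100}$ sum to $O(h^\theta)$ in the stated norms. The rest is $O(h^{\varepsilon/100})$, because $T_h\Lambda-\Lambda T$ is bounded from $\mathbb B^r$ to $\mathbb B^{r'}$.

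The pairing is split in the same way, using $\langle I_hF,I_hv\rangle=(F,v)+O(h\lambda^2\mu^2)$ for continuous blocks of frequencies $\lambda,\mu$. $\square$

## 4 Error estimates

We first treat a given control and then the optimality system. The costate operator is obtained from the state operator by reversing time, exchanging the wells and replacing $N$ by $-N$. Each statement about the state therefore has a *mirror version*. We write $s=1-t$.

By (2.4), the pair $\mathbf c=(c,X_1c)$ solves the intermediate system
$$\begin{aligned}\partial_tv+Av+q(R_1v_1-N^Tv)&=F,\\ \partial_tv_1+Av_1+qNv_1-[A+qN,X_1]v&=F_1,\end{aligned}\tag{4.1}$$
with $F=-qEc$ and $F_1=0$. Likewise we put $\mathbf c^*=(c^*,X_0c^*)$.

For a pair $\mathbf v=(v,v_1)$, let
$$\|\mathbf v\|_+=|v|_{7/8}+|v_1|_{3/2},\qquad\|\mathbf v\|_-=|v|_{5/8}+|v_1|_{5/4}.$$
Lemma 3.3 gives
$$|\mathcal G(\mathbf v,\mathbf z)|\lesssim\min\big(\|\mathbf v\|_+\|\mathbf z\|_-,\ \|\mathbf v\|_-\|\mathbf z\|_+\big).\tag{4.2}$$

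**Lemma 4.1.** *Let $h\ge0$, $q\in Q_{\rm ad}$ and $1\le p\le\infty$. Let $(r,r_1)$ be $(\frac78,\frac32)$ or $(\frac34,\frac{11}8)$. A solution of (4.1) for which the left side below is finite satisfies*
$$|v|_{p,r}+|v_1|_{p,r_1}\lesssim|v(0)|_r+|v_1(0)|_{r_1}+|F|_{p,r-2}+|F_1|_{p,r_1-2}.$$
*The right side also bounds $\big\|\|\mathbf v\|_-\big\|_{L^{p'}}$ whenever $0\le1/p-1/p'\le1/32$.*

*Proof.* Call the right side $\mathcal S$. By (2.5) and Lemma 3.3,
$$|v|_{p,r}\lesssim\mathcal S+\hat q\,(|v|_{p,r}+|v_1|_{p,r_1}),\qquad|v_1|_{p,r_1}\lesssim\mathcal S+|v|_{p,r}+\hat q\,|v_1|_{p,r_1}.$$
The terms containing $\hat q$ are absorbed for small $q_*$. A second application of (2.5), with exponent $p'$, loses at most $1/16$ of a derivative and proves the last claim. $\square$

Lemma 3.3, (2.4) and (3.8) also give
$$|Bv|_{-9/8}+|X_1Bv|_{-1/2}\lesssim\|v\|_{(1)}+D(v).\tag{4.3}$$
For $h=0$, combine this with the case $q=0$ of Lemma 4.1. Picard iteration then gives a unique state and costate for every $q\in Q_{\rm ad}$, with bounds uniform in $\sigma\ge0$.

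For $h>0$ we must also control $D$. This is the central estimate.

**Theorem 4.2.** *Let $h>0$, $q\in Q_{\rm ad}$ and $I=[t_1,t_2]\subset[0,1]$. Let $v$ solve $\partial_tv+Av+qBv=f$ on $I$, with $v(t_1)=v^0$ constant. Suppose that $\omega=0$, or else that $v^0=0$ and $0<\omega\le k_0\operatorname{ess\,inf}_Iq$. Put $\mathcal F=|v^0|+|I|^{1/2}\sup_I|f|_{1/2}$. Then on $I$,*
$$|v|_{1+\omega}+|X_1v|_{3/2}+|Bv|_{\omega-1}+h^{-\omega}|Bv|_\sharp\lesssim\mathcal F,\tag{4.4}$$
$$D(v(t))\lesssim\Big(h^\omega\int_0^{t-t_1}\Psi(\tau)\,q(t-\tau)\,d\tau+h^{1/8}\Big)\mathcal F.\tag{4.5}$$

*Proof.* We take $q_*$ so small that $\omega\le1/8$.

*Step 1: the action of $B$ at one scale.* Let $0\le\tau\le2$, and let $z$ satisfy
$$\sum_j2^{jr}\|P_jz\|\lesssim\hat\tau^{-(1+r)/2}\qquad(-\tfrac12\le r\le2).\tag{4.6}$$
This holds for $z=\Gamma_\tau$. It also holds, with $\tau=4^{-j}$, for $2^j$ times a block of frequency $2^j$. We claim that for all $v\in M_h$,
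$$|\langle Bv,z\rangle-\langle v,\Gamma_\tau\rangle z(m_0)|\lesssim\hat\tau^{-1}W_\tau(v),\tag{4.7}$$
where
$$W_\tau(v)=\sup_j\ \min\Big(4^j\hat\tau,\frac1{4^j\hat\tau}\Big)^{1/8}2^j\|P_jv\|+D(v)+\tau^{1/8}\|v\|_{(1)}.$$

Put $v'=e^{-\tau A}v$ and $v''=v-v'$. Then $\hat\tau^{1/8}|v'|_{5/4}+\hat\tau^{-1/8}|v''|_{3/4}\lesssim W_\tau(v)$, and
$$Bv=R_0v'+Nv'-N^Tv''+R_1v''+Ev''.$$
We pair each term with $z$, noting that $\|z\|_{L^\infty}\lesssim\hat\tau^{-1}$.

- The first gives $v'(x_0)z(m_0)$. Here $v'(x_0)=\langle v,\Gamma_\tau\rangle+O(\operatorname{osc}v')$, and $\operatorname{osc}v'\lesssim h^{1/4}|v'|_{5/4}\lesssim W_\tau(v)$.
- By Lemma 3.3, the next two are $O(\hat\tau^{-7/8}|v'|_{5/4}+\hat\tau^{-9/8}|v''|_{3/4})$.
- For the fourth, (3.5) gives $|v''(x_1)|\lesssim\tau^{1/8}\|v\|_{(1)}$.
- The last is bounded by $\Theta(v,z)+\Theta(v',z)+\Theta(z,v'')$. By (3.7) with $a=b=\frac14$, this is $O(\hat\tau^{-1}D(v)+|v'|_{5/4}|z|_{3/4}+|z|_{5/4}|v''|_{3/4})$.

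This proves (4.7).

*Step 2: a scalar equation across the scales.* Define the finite quantities
$$Y=\sup_I\big(|v|_{1+\omega}+h^{-\omega}D(v)+|X_1v|_{3/2}\big),\qquad Z=\sup_{t\in I,\ 0\le\tau\le1}\hat\tau^{-\omega/2}|\langle v(t),\Gamma_\tau\rangle|.$$
Then $W_\tau(v)\lesssim\hat\tau^{\omega/2}Y$.

Fix $t\in I$ and $\tau_0\in[0,1]$. For $0\le y\le t-t_1$ put $\tau=\tau_0+y$ and
$$a(y)=\langle v(t-y),\Gamma_\tau\rangle,\qquad\Phi(y)=\int_0^yq(t-y')\,k(\tau_0+y')\,dy'.$$
The diffusion terms cancel in the derivative, leaving $a'=q\langle Bv,\Gamma_\tau\rangle-\langle f,\Gamma_\tau\rangle$. By (4.6), (4.7) and $k\simeq1/\hat\tau$,
$$a'=\Phi'\big(a+O(W_\tau(v(t-y)))\big)+O\big(\hat\tau^{-1/4}|f(t-y)|_{1/2}\big).\tag{4.8}$$
The hypothesis on $\omega$ gives $\Phi\ge\omega\log(\hat\tau/\hat\tau_0)$, that is, $e^{-\Phi/2}\hat\tau^{\omega/2}\le\hat\tau_0^{\omega/2}$. Integrating $(e^{-\Phi}a)'$ and using $a(t-t_1)=v^0$, we find
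$$|a(0)|\lesssim|v^0|+\hat\tau_0^{\omega/2}\Big(Y\int e^{-\Phi/2}\Phi'\,dy+\sup_I|f|_{1/2}\int\hat\tau^{-1/4-\omega/2}\,dy\Big).$$
The first integral is at most $2$, and the second is $O(|I|^{1/2})$. Since $v^0=0$ when $\omega>0$, we conclude that $Z\lesssim\mathcal F+Y$.

*Step 3: absorption.* Apply (4.7) to blocks, and use (3.11) with $v(x_0)=\langle v,\Gamma_0\rangle+O(\operatorname{osc}v)$. This gives
$$|Bv|_{\omega-1}+h^{-\omega}|Bv|_\sharp\lesssim Y+Z\lesssim\mathcal F+Y.$$
In Duhamel's formula, the part of $v$ generated by $v^0$ and $f$ is $O(\mathcal F)$ in $\mathbb B^{3/2}$. By (3.7), it contributes $O(h^{1/8}\mathcal F)$ to $D$.

For the part generated by $-qBv$ we use (2.5) and Lemma 3.5. We obtain
$$\sup_I\big(|v|_{1+\omega}+h^{-\omega}D(v)\big)\lesssim\mathcal F+\hat qY.$$
The second equation of (4.1), with $F_1=X_1f$, gives
$$\sup_I|X_1v|_{3/2}\lesssim\mathcal F+\sup_I|v|_{7/8}+\hat qY.$$
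Hence $Y\lesssim\mathcal F$ for small $q_*$, which proves (4.4). Inserting (4.4) into Duhamel's formula and using Lemma 3.5 gives (4.5). $\square$

Next we show that the exact and discrete controls decrease linearly to zero.

**Lemma 4.3.** *For $h\ge0$, every solution of (2.2) satisfies*
$$\alpha_0q(t)=s\big(1+O(\alpha_0^{-1})\big),\qquad c^*(x_0,t)=s\big(1+O(\alpha_0^{-1})\big).\tag{4.9}$$
*Both quantities lie in $[s/2,2s]$, and $\alpha_0q=G(c,c^*)$.*

*For $h=0$ there is exactly one solution, and its control is the unique minimiser of (2.1). It satisfies*
$$|q(t)-q(t')|\lesssim|t-t'|^{1/8},\qquad|c(1)-1|_{3/2}\lesssim\alpha_0^{-1},\qquad\|c(t)-c(1)\|\lesssim s^{15/16}.\tag{4.10}$$

*Proof.* We start from
$$\|c\|_{(1)}+D(c)\lesssim1,\qquad\|c^*(t)\|_{(0)}+D(c^*(t))\lesssim s^{1/2}.\tag{4.11}$$
For $h>0$ this is Theorem 4.2 and its mirror version, with $\omega=0$. For $h=0$ it follows from the Picard iteration, since the source $c$ generates a term that is $O(s^{1/2})$ in $\mathbb B^{3/2}$.

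By (3.9) and (4.2),
$$|G(v,z)|\lesssim\big(\|v\|_{(1)}+D(v)\big)\|z\|_{(0)}.\tag{4.12}$$
Thus $q\lesssim s^{1/2}/\alpha_0$. Duhamel's formula, with (4.3), (4.4) and Lemma 3.5, now gives
$$\|c-1\|_{(1)}+D(c)\lesssim\alpha_0^{-1},\qquad\|P_j(c(t)-1)\|\lesssim\alpha_0^{-1}2^{-7j/8}(s+4^{-j})^{1/2}.\tag{4.13}$$

Write
$$c^*(t)=s+\int_t^1e^{-(t'-t)A}(c-1)\,dt'-\int_t^1e^{-(t'-t)A}qB^*c^*\,dt'.$$
By (4.13), the $\mathbb B^{3/2}$ norm of the first integral is at most a constant times
$$\alpha_0^{-1}\sup_j2^{5j/8}\min(s,4^{-j})(s+4^{-j})^{1/2}\lesssim s/\alpha_0.$$
The second integral is $O(s/\alpha_0)$ in $\|\cdot\|_{(0)}$, by (4.11), the bound on $q$ and the mirror version of (4.3). Hence $\|c^*(t)-s\|_{(0)}\lesssim s/\alpha_0$.

Since $G(1,1)=1$, (4.12) and (4.13) give $G(c,c^*)=s(1+O(\alpha_0^{-1}))$. By Assumption 2.1 the projection in (2.2) has no effect, and (4.9) follows.

Now let $h=0$. By (4.11) and the equations, $\mathbf c$ and $\mathbf c^*$ are Hölder continuous in time, with exponent $1/8$, in the norm $\|\cdot\|_-$. Together with (4.2), this gives the first bound in (4.10). The second is (4.13) at $s=0$. The state equation and (4.13) also give
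$$\|P_j(c(t)-c(1))\|\lesssim\min(1,4^js)\,2^{-7j/8}(s+4^{-j})^{1/2},$$
and summation over $j$ gives the third.

By Lemma 4.1 and (4.2), the map $q\mapsto G(c,c^*)$ is Lipschitz on $Q_{\rm ad}$ in $L^\infty$, with a constant independent of $\alpha_0$. For large $\alpha_*$, the contraction principle gives exactly one solution of (2.2).

Let $q+\delta q\in Q_{\rm ad}$ have the state $c+e$. Integrate $\frac d{dt}\langle e,e^{-\tau A}c^*\rangle$ over $(0,1)$ and let $\tau\to0$, which is justified by (3.5) and (4.2). This gives $\int(c,e)=-\int\delta q\,G(c+e,c^*)$. Therefore
$$\mathcal J(q+\delta q)-\mathcal J(q)=\int_0^1\Big(\frac{\alpha_0}2\,\delta q^2+\frac12\|e\|^2-\delta q\,G(e,c^*)\Big)dt.$$
Lemma 4.1 gives $\|G(e,c^*)\|_{L^2}\lesssim\|\delta q\|_{L^2}$. The right side is thus at least $\frac{\alpha_0}4\|\delta q\|_{L^2}^2$ for large $\alpha_*$. $\square$

From now on $(c,c^*,q)$ is the exact solution and $(c_h,c_h^*,q_h)$ is any discrete solution. Put $\mathbf e=\mathbf c_h-\Lambda\mathbf c$ and $\mathbf e^*=\mathbf c_h^*-\Lambda\mathbf c^*$.

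**Lemma 4.4.** *With $\omega(s)=k_0s/(4\alpha_0)$,*
$$t\,D(c_h(t))+D(c_h^*(t))\lesssim s\,h^{\omega(s)}+h^{1/16}.\tag{4.14}$$
*Moreover,*
$$\alpha_0(q_h-q)=c_h^*(x_0,\cdot)\,\mathsf d(c_h)+\mathcal R,\tag{4.15}$$
*where, for $1\le p<\infty$ and $0\le1/p-1/p'\le1/32$,*
$$\big\|\,|\mathcal R|+\|\mathbf e\|_-+\|\mathbf e^*\|_-\big\|_{L^{p'}}\le C_\alpha L^{-2-1/p}.\tag{4.16}$$

*Proof.* Fix $t<1$. Apply Theorem 4.2 to $t'c_h(t')$ on $[0,t]$. There $q_h\ge s/(2\alpha_0)$, $q_h(t-\tau)\lesssim s+\tau$ and $\mathcal F\lesssim1$.

Apply the mirror version to $\zeta c_h^*$ on $[t,1-s/2]$, where $\zeta$ is affine, $\zeta(t)=1$ and $\zeta(1-s/2)=0$. There $s/(4\alpha_0)\le q_h\le2s/\alpha_0$. The source $\zeta c_h-\zeta'c_h^*$ is $O(s^{-1/2})$ in $\mathbb B^{1/2}$ by (4.11), so again $\mathcal F\lesssim1$. Now (4.5) gives (4.14).

Let $g=s(D(c_h)+D(c_h^*))$. On $(0,\frac12)$, (4.11) and (4.14) bound its $L^p$ norm by $C_\alpha$ times a positive power of $h$. On $(\frac12,1)$ we have $g\lesssim s^2e^{-\omega(s)L}+h^{1/16}$. Consequently
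$$\|g\|_{L^p(0,1)}\le C_\alpha L^{-2-1/p},\qquad\|g\|_{L^\infty(1/2,1)}\le C_\alpha L^{-2}.\tag{4.17}$$

Apply $\Lambda$ to the continuous system (4.1) and subtract it from the discrete one. The pair $\mathbf e=(e,e_1)$ solves (4.1) with control $q_h$ and
$$\begin{aligned}F&=-q_hEc_h-(q_h-q)(R_1\Lambda X_1c-N^T\Lambda c)+O(h^\theta)&&\text{in }\mathbb B^{-5/4},\\ F_1&=-(q_h-q)(N\Lambda X_1c-[N,X_1]\Lambda c)+O(h^\theta)&&\text{in }\mathbb B^{-5/8}.\end{aligned}$$
The remainders come from Lemma 3.7. It applies because $\mathbf c$ is bounded in $\mathbb B^{7/8}\times\mathbb B^{3/2}$, which leaves $1/8$ of a derivative to spare. By (3.8),
$$|F|_{-5/4}+|F_1|_{-5/8}\lesssim|q_h-q|+g+h^\theta.$$
Initially $e(0)=0$. The function $e_1(0)$ is bounded in $\mathbb B^{3/2}$ and is $O(h^\theta)$ in $L^2$, so it is $O(h^\theta)$ in $\mathbb B^{11/8}$.

The mirror system for $\mathbf e^*$ has sources of the same kind, together with $e$ and $e-e_1$. Finally, (3.9) and Lemma 3.7 give (4.15) with
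$$\mathcal R=\mathcal G(\mathbf e,\mathbf c_h^*)+\mathcal G(\Lambda\mathbf c,\mathbf e^*)+O(h^\theta).$$
By Lemma 4.1 and (4.2), the left side of (4.16) is therefore at most
$$C\big(\|q_h-q\|_{L^p}+\|g\|_{L^p}+h^\theta\big),$$
with $C$ independent of $\alpha_0$ and $p$.

Use this bound with $p'=p$ in (4.15), where $|c_h^*(x_0,\cdot)\mathsf d(c_h)|\lesssim g$. For large $\alpha_*$ we obtain $\|q_h-q\|_{L^p}\lesssim\|g\|_{L^p}+h^\theta$. Now (4.17) gives (4.16). $\square$

We can now identify the leading term of the error. The symbol $o(\cdot)$ refers to $h\to0$ at fixed $\alpha_0$ and $p$. It is uniform in $x_0$, $x_1$, $\sigma$ and the choice of discrete solution.

**Theorem 4.5.** *Let Assumptions 2.1 and 3.1 hold, and let $q$ be the optimal control of (2.1). Every solution of the semidiscrete scheme has the following properties.*

*(a) For $1<p<\infty$,*
$$\Big\|\alpha_0(q_h-q)+\beta_h\,c(x_0,1)\,c^*(x_0,\cdot)\,q\,h^{q/2\pi}\Big\|_{L^p(0,1)}=o(L^{-2-1/p}).$$
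*In particular,*
$$C_\alpha^{-1}|\beta_h|-o(1)\le L^{2+1/p}\|q-q_h\|_{L^p(0,1)}\le C_\alpha|\beta_h|+o(1).$$

*(b) The saturations satisfy $\sup_t\big(\|c-c_h\|_{L^2(\Omega)}+\|c^*-c_h^*\|_{L^2(\Omega)}\big)\le C_\alpha L^{-2}$.*

*(c) If $|\beta_h|\ge\beta_*$ and $h$ is small enough, then $\|q-q_h\|_{L^\infty(0,1)}\ge\beta_*/(2\alpha_0^2)$.*

*Proof.* Take $p=32$ and $p'=\infty$ in (4.16). With (3.13), this proves (b). With (4.15) and (4.17), it also gives
$$|q_h(t)-q(t)|+|c_h^*(x_0,t)-c^*(x_0,t)|\le C_\alpha L^{-2}\qquad(t\ge\tfrac12).\tag{4.18}$$
Since $|Bc_h|_{-1}\lesssim1$ and $q_h\le2s/\alpha_0$, Duhamel's formula yields
$$2^j\|P_j(c_h(t)-1)\|\lesssim\alpha_0^{-1}\min(s+4^{-j},\,4^jt).\tag{4.19}$$
It also yields the identity
$$\mathsf d(c_h(t))=-\int_0^tq_h(t-\tau)\Big[c_h(x_0,t-\tau)\,\mathsf d(\Gamma_\tau)+\mathsf d\big(e^{-\tau A}Nc_h(t-\tau)\big)\Big]d\tau.\tag{4.20}$$

*The saturation at the injector.* Fix $S>0$ and consider times with $s\le S/L$. We claim that
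$$c_h(x_0,t)=c(x_0,1)\,h^{q(t)/2\pi}+o(1).\tag{4.21}$$
Use (4.8) with $v=c_h$, $f=0$, $\tau_0=0$ and $0\le y\le1/L$. On this range, $W_y(c_h(t-y))=o(1)$ by (4.14) and (4.19). Also $c_h(x_0,t)-c_h(m_0,t)=O(D(c_h(t)))=o(1)$. Therefore
$$c_h(x_0,t)=e^{-\Phi(1/L)}\langle c_h(t-1/L),\Gamma_{1/L}\rangle+o(1).$$

By (4.10) and (4.18), $|q_h(t-y)-q(t)|\le C_\alpha(y^{1/8}+L^{-2})$. Since $q(t)\lesssim S/L$, Lemma 3.5 gives
$$\Phi(1/L)=q(t)\,L/2\pi+o(1).$$

Next, $\|\Gamma_{1/L}\|\lesssim L^{1/2}$, whereas (b), (3.13) and (4.10) give $\|c_h(t-1/L)-\Lambda c(1)\|=o(L^{-1/2})$. Since $\Lambda c(1)$ is bounded in $\mathbb B^{3/2}$,
$$\langle\Lambda c(1),\Gamma_{1/L}\rangle=(e^{-A/L}\Lambda c(1))(m_0)=(\Lambda c(1))(m_0)+O(L^{-1/8})=c(x_0,1)+o(1).$$
This proves (4.21).

*The defect near the final time.* Keep $s\le S/L$. In (4.20), the range $\tau\ge h$ contributes $O(h^{1/32})$, by Lemma 3.5 and (4.4).

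For $\tau\le h$, (3.11) and (4.19) give $|Nc_h(t-\tau)|_\sharp\lesssim s+h^{1/4}$. On the same range $q_h(t-\tau)=q(t)+o(1/L)$. By (4.21) and the Hölder continuity of $q$, we also have $c_h(x_0,t-\tau)=c(x_0,1)h^{q(t)/2\pi}+o(1)$. Using (3.12), we arrive at
$$\mathsf d(c_h(t))=-\beta_h\,c(x_0,1)\,q(t)\,h^{q(t)/2\pi}+o(1/L).$$

*Proof of (a).* By (4.9), (4.18) and the last formula, the function
$$c_h^*(x_0,\cdot)\,\mathsf d(c_h)+\beta_h\,c(x_0,1)\,c^*(x_0,\cdot)\,q\,h^{q/2\pi}$$
is $o(L^{-2})$ on $\{s\le S/L\}$. Its $L^p$ norm there is thus $o(L^{-2-1/p})$.

On $\{s>S/L\}$, (4.9), (4.11) and (4.14) bound its $L^p$ norm by
$$C_\alpha L^{-2-1/p}\Big(\int_S^\infty y^{2p}e^{-y/C_\alpha}\,dy\Big)^{1/p}+o(L^{-2-1/p}).$$
Moreover, $\|\mathcal R\|_{L^p}=o(L^{-2-1/p})$. This is (4.16) with $(p,p')$ replaced by $(p_1,p)$, where $p_1<p$ is close to $p$.

Letting $h\to0$ and then $S\to\infty$ proves the expansion. By (4.9) and (4.10), the $L^p$ norm of $c(x_0,1)c^*(x_0,\cdot)qh^{q/2\pi}$ lies between $C_\alpha^{-1}L^{-2-1/p}$ and $C_\alpha L^{-2-1/p}$. This gives the two-sided estimate.

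*Proof of (c).* This error arises at the start of injection. Evaluate (4.20) at $t_h=\alpha_0h^2$. On $[0,t_h]$, (3.11) and (4.19) give
$$|Nc_h|_\sharp\lesssim\alpha_0^{-1},\qquad|c_h(x_0,\cdot)-1|\lesssim\alpha_0^{-1}\sum_{2^j\lesssim1/h}\min(1,4^jt_h)\lesssim\alpha_0^{-1}\log\alpha_0.$$
With (3.12) and (4.9), we get $\alpha_0\mathsf d(c_h(t_h))=-\beta_h+O(\alpha_0^{-1/32})+o(1)$. Since $\|\mathcal R\|_{L^\infty}\to0$, (4.15) yields
$$\alpha_0^2(q_h-q)(t_h)=-\beta_h+O(\alpha_0^{-1/32})+o(1).$$
Both controls are continuous, so (c) follows for large $\alpha_*$. $\square$

**Corollary 4.6.** *Let Assumption 2.1 hold.*

*(i) Let the wells be Dirac masses. Fix $x_1$ and any sequence of meshes in the family with $h\to0$. For almost every $x_0\in\mathcal B_0$, and for any choice of semidiscrete solutions,*
$$0<\limsup_{h\to0}\,|\log h|^{5/2}\|q-q_h\|_{L^2(0,1)}<\infty,\qquad\limsup_{h\to0}\|q-q_h\|_{L^\infty(0,1)}>0.$$

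*(ii) On every sufficiently fine mesh there are regularised wells of area $\sigma\simeq h^2$ for which $\|q-q_h\|_{L^2(0,1)}\ge C_\alpha^{-1}|\log h|^{-5/2}$.*

*Proof.* For (i), consider the set of $x_0$ such that $|\beta_h|<\beta_*$ on all meshes after the $n$th. By Lemma 3.6, it occupies at most half of each triangle of these meshes. By shape regularity it has no Lebesgue density point, so it is a null set. Take the union over $n$ and apply Theorem 4.5.

For (ii), let $x_1$ be the barycentre of a control volume. By Lemma 3.6 there is a point $x_0$ with $|\beta_h|\ge\beta_*$ whose distance from the boundary of its control volume is comparable to $h$. Discs of radius comparable to $h$ then satisfy Assumption 3.1, and Theorem 4.5 applies. $\square$

Suppose that an estimate $\|q-q_h\|_{L^2}\le C(\sigma)h^m$, with $m>0$, holds for this example and all $x_i\in\mathcal B_i$. For the areas in (ii), it must have
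$$C(\sigma)\ge C^{-1}\sigma^{-m/2}|\log\sigma|^{-5/2},$$
with $C$ independent of $\sigma$. This does not contradict estimates at fixed $\sigma$. It shows that they cannot give an algebraically small error on meshes with $h^2\gtrsim\sigma$.

## 5 Consequences for the optimal control solver

**Time stepping.** Fix $h$ and let $\Delta t\to0$ in the fully discrete scheme of [14, Section 3]. The controls lie in $[0,\hat q]$, so the piecewise linear interpolants of the states and costates are bounded and equi-Lipschitz.

By the Arzelà–Ascoli theorem and the projection formula, a subsequence of these interpolants and of the controls converges uniformly to a semidiscrete solution. The lower bounds of Corollary 4.6 therefore persist when $\Delta t$ is small enough in terms of $h$. In particular, no estimate $C(h^m+\Delta t^m)$ with $m>0$ holds for the control uniformly in the size and position of the wells.

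**A conservative modification.** The logarithmic rate is caused by the defect $E$, and the singularity of the solution does not force it. To see this, we apply the familiar principle that the flow and transport discretisations should be compatible [6]. Add a centred flux and sample the wells at the barycentres:
$$\langle N^+v,z\rangle=\langle Nv,z\rangle-\sum_e\int_eU_h\cdot[\![v]\!]\{z\},\qquad\langle R_i^+v,z\rangle=v(b_i)z(b_i).$$
Use these operators in (2.2), together with $G^+(v,z)=\langle(N^++R_0^+)v,z\rangle$. Solutions exist by Schauder's theorem, as before.

**Proposition 5.1.** *Under Assumptions 2.1 and 3.1, every solution of the modified semidiscrete system satisfies $\|q-q_h\|_{L^\infty(0,1)}\lesssim h^\theta$. The exponent $\theta>0$ and the constant are independent of $\sigma,x_0,x_1$.*

*Proof.* On blocks of frequencies $\lambda,\mu$, the added flux is bounded by a constant times
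$$|v|_J\|z/\rho\|\lesssim(h\lambda)^{1-a}\lambda^{1+a}\mu^{1-a}\qquad(0<a<1).$$
It thus obeys the same bounds as $N$, and its block entries are also $O(h^{1/2}\lambda^2\mu^2)$. It couples only adjacent triangles, so its commutator with $X_i$ is bounded on $H$. Lemmas 3.3, 3.7 and 4.1 therefore remain valid.

The new defect $E^+$ consists only of the remainder in (3.10). Hence $|\langle E^+v,z\rangle|\lesssim\operatorname{osc}v\,\operatorname{osc}z$. Since $\operatorname{osc}v\lesssim h^{-1/8}|v|_{7/8}$, (3.7) gives
$$|E^+v|_{-9/8}+h^{-1/8}|E^+v|_{-5/4}\lesssim|v|_{7/8}.$$
The first bound allows $q_hE^+c_h$ to be absorbed in Lemma 4.1, and likewise for the costate. So $\|\mathbf c_h\|_++\|\mathbf c_h^*\|_+\lesssim1$. The second bound then gives
$$G^+(c_h,c_h^*)=\mathcal G(\mathbf c_h,\mathbf c_h^*)+\langle E^+c_h,X_0c_h^*\rangle=\mathcal G(\mathbf c_h,\mathbf c_h^*)+O(h^{1/8}).$$
The error equations in the proof of Lemma 4.4 now hold with $g=0$. Since the projection is nonexpansive, they yield
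$$\alpha_0\|q-q_h\|_{L^\infty}\lesssim\|q-q_h\|_{L^\infty}+h^\theta.$$
The first term on the right is absorbed for large $\alpha_*$. $\square$
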